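# Infimal Convolution and Optimal Time Control: The Sharp Dimension of the Domain of the Proximal Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** Ivanov and Thibault described the Fréchet and proximal subdifferentials of the infimum time function for a constant convex dynamics $G$. In $\mathbb R^n$ the first of these is nonempty almost everywhere. We determine how small the set where the second is nonempty can be. Let $n\ge2$ and let $G$ be a convex body of class $C^{1,\alpha}$, $0\le\alpha\le1$. For every closed target, this set has positive Hausdorff measure of dimension $2+(n-2)\alpha$ in each nonempty open set disjoint from the target. For $n\ge3$ and $\alpha<1$, this dimension is attained by a strictly convex $C^{1,\alpha}$ norm and a target with bounded complement. For $n\ge 3$ we also construct a strictly convex norm, of class $C^{1,\alpha}$ for all $\alpha<1$, and a proper closed subset whose distance function has no proximal subgradient at almost every point outside that subset.

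**Keywords** Proximal subdifferential · Minimal time function · Infimal convolution · Hausdorff dimension · Alexandrov theorem · Zonoid

**Mathematics Subject Classification (2020)** 49J52 · 28A78 · 49L25 · 52A21

## 1 Introduction

Let $G\subset\mathbb R^n$ be a compact convex set with $0\in\operatorname{int}G$, with Minkowski functional $\rho_G$ and support function $\sigma_G$. For a proper lower semicontinuous function $f$, the infimal convolution
$$T_f(x):=\inf_{y\in\mathbb R^n}\big(f(y)+\rho_G(x-y)\big) \tag{1.1}$$
is the least cost of travelling from $x$ with velocities in $-G$, when one pays the elapsed time plus $f$ at the endpoint. We assume that it is finite. When $f$ is the indicator function of a nonempty closed set $C$, it is the minimal time function $T_C$.

Ivanov and Thibault [10] developed the Fréchet and proximal theories of $T_f$ in parallel, in normed spaces and without any smoothness of $G$. For instance, for $x\notin C$ they obtain
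$$\partial^PT_C(x)=N^P\big(\{T_C\le T_C(x)\};x\big)\cap\{\xi:\sigma_G(\xi)=1\}, \tag{1.2}$$
and the same equality with Fréchet objects [10, Corollaries 4.3 and 5.1]; see [6, 9] for earlier versions. By Rademacher's theorem, the Fréchet formula produces the gradient of $T_C$ at almost every point outside $C$. We ask on how large a set this first-order information can be improved to the second-order information in (1.2). Put
$$U_f:=\{x:T_f(x)<f(x)\},\qquad D_f:=\{x\in U_f:\partial^PT_f(x)\ne\emptyset\}.$$
For a target set $C$ we write $D_C$; in that case $U_f$ is the complement of $C$. Off $D_C$, formula (1.2) equates two empty sets.

Two classical facts bear on the question. The set $D_f$ is always dense in $U_f$, by the density theorem for proximal subgradients [5]. If $G$ is of class $C^{1,1}$, then $T_f$ is locally semiconcave in $U_f$, so $D_f$ has full measure in $U_f$ by Alexandrov's theorem. For uniformly convex $C^2$ norms, Kolasiński and Santilli [11] described the structure of the set where $T_C$ is twice differentiable. The related question of almost everywhere differentiability of metric projections is studied in [1, 15]. For norms that are only $C^1$, recent work treats the first-order singular set [7] and the regularity of everywhere differentiable solutions of the eikonal equation [12].

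General Lipschitz or $C^1$ functions can have very few proximal subgradients [2, 5]. Such examples transfer at once to dynamics with a vertex (see Proposition 5.1). They do not transfer in this way to smooth dynamics, and we know of no earlier determination of the least dimension of $D_C$ in that case. We prove the following.

- If $n\ge2$, $0\le\alpha\le1$ and $G$ is of class $C^{1,\alpha}$, then $\mathcal H^{2+(n-2)\alpha}(D_f\cap V)>0$ for every nonempty open $V\subset U_f$ (Theorem 3.1).
- If $n\ge3$ and $0\le\alpha<1$, there are a strictly convex $C^{1,\alpha}$ norm and a closed set $C$ for which $D_C$ has dimension exactly $2+(n-2)\alpha$ (Theorem 5.1(a)).
- If $n\ge3$, then $D_C$ can be Lebesgue null, with $C\neq\mathbb R^n$, for a strictly convex norm whose gradient has modulus of continuity $O(h\log^3(1/h))$ on the unit sphere (Theorem 5.1(b)).

Thus $C^1$ dynamics guarantee dimension two and no more, whatever $n\ge 2$ is. Moreover, for $n\ge3$, a logarithmic weakening of the $C^{1,1}$ assumption can turn full measure into measure zero.

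Section 2 fixes notation and lists the results that we quote. The lower bound is proved in Section 3. In Section 4 we build dynamics whose optimal trajectories hardly spread when they issue from a rough target. Section 5 uses them to show that the lower bound is sharp.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\mathcal L^m$ for Lebesgue measure and $\mathcal H^s$ for Hausdorff measure. Dimension means Hausdorff dimension. A *body* is a compact convex set containing the origin in its interior. A body $G$ is *of class* $C^{1,\alpha}$ if $\rho_G$ is $C^1$ off the origin and $\nabla\rho_G$ is $\alpha$-Hölder on $\operatorname{bd}G$. For $\alpha=0$ only the first condition is required.

A vector $\xi$ belongs to $\partial^Pu(x)$ if there is $r\ge0$ such that
$$u(w)\ge u(x)+\langle\xi,w-x\rangle-r|w-x|^2\quad\text{for all $w$ near $x$}.$$
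The set of points where $\partial^Pu$ is nonempty is $\operatorname{dom}\partial^Pu$. The cone $N^P(C;y)$ is the proximal subdifferential at $y$ of the indicator function of $C$, and $\Pi_C(x):=\operatorname{Argmin}_C\rho_G(x-\cdot)$.

Throughout, $f$ is proper and lower semicontinuous and $T_f$ is finite. We use three results from [10]. By [10, Proposition 3.1],
$$T_f(w)-T_f(x)\le\rho_G(w-x)\quad\text{for all }w,x. \tag{2.1}$$
In particular, $T_f$ is Lipschitz and $U_f$ is open. By [10, Theorem 3.1(a)],
$$\partial^PT_C(x)\subset N^P(C;y)\cap\partial\rho_G(x-y)\quad\text{for all }y\in\Pi_C(x). \tag{2.2}$$
By [10, Lemma 4.1], if $t>0$ is a value of $T_C$ and $S:=\{T_C\le t\}$, then
$$T_S=T_C-t\quad\text{outside }S. \tag{2.3}$$

We also use Alexandrov's theorem: a finite convex function on $\mathbb R^m$ has a second-order Taylor expansion at almost every point [8]. Finally, if $s>0$, $A\subset\mathbb R^n$ and $\mathcal H^{s+1}(A)=0$, then
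$$\mathcal H^s(A\cap\{x_n=t\})=0\quad\text{for almost every }t; \tag{2.4}$$
see [13, Theorem 7.7].

## 3 A Lower Bound when the Dynamics is Smooth

We begin with the lower bound, whose proof occupies this section.

**Theorem 3.1** *Let $n\ge2$ and $0\le\alpha\le1$, and let $G$ be a body of class $C^{1,\alpha}$. Then*
$$\mathcal H^{2+(n-2)\alpha}(D_f\cap V)>0$$
*for every nonempty open set $V\subset U_f$.*

The restrictions of $T_f$ to suitable hyperplanes will have the form
$$u(x)=\min_{y\in K}\big(\varphi(y)+g(x-y)\big),\qquad x\in\mathbb R^m. \tag{3.1}$$
Here $m\ge1$, $K$ is nonempty and compact, $\varphi$ is continuous on $K$, and $g$ is convex and $C^1$ on $\mathbb R^m$. Let $P(x)$ be the set of minimizers in (3.1). The function $u$ is locally Lipschitz, and $P$ has closed graph. For $y\in P(x)$, the function $\varphi(y)+g(\cdot-y)$ touches $u$ from above at $x$. Therefore
$$\partial^Pu(x)\subset\{\nabla g(x-y)\}\quad\text{for all }y\in P(x). \tag{3.2}$$

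**Lemma 3.1** *Let $u$ be as in (3.1). Assume that $u-\langle p_0,\cdot\rangle$ has a strict local minimum at $x_0$. Then $\operatorname{dom}\partial^Pu$ contains a set of positive Lebesgue measure in every neighborhood $V$ of $x_0$.*

*Proof* Subtracting $\langle p_0,\cdot\rangle$ from $u$, $\varphi$ and $g$, we may suppose that $p_0=0$. Take $y_0\in P(x_0)$ and put $z_0:=x_0-y_0$. By (3.2), $z_0$ minimizes $g$. If $z_1$ were another minimizer, we would have
$$u(x_0+\tau(z_1-z_0))\le\varphi(y_0)+g(z_0)=u(x_0)\quad\text{for }0\le\tau\le1,$$
which is excluded. So $z_0$ is the only minimizer of $g$, and (3.2) gives $P(x_0)=\{y_0\}$.

For $y\in K\setminus\{y_0\}$ near $y_0$,
$$\varphi(y)\ge u(y+z_0)-g(z_0)>u(x_0)-g(z_0)=\varphi(y_0).$$
Choose $\varepsilon>0$ such that $y_0$ is the only minimizer of $\varphi$ on $K_1:=K\cap(y_0+\varepsilon\mathbb B)$. Choose an open neighborhood $V_1\subset V$ of $x_0$ with $P(V_1)\subset K_1$. The sets $Y(p):=\operatorname{Argmin}_{K_1}(\varphi-\langle p,\cdot\rangle)$ shrink to $\{y_0\}$ as $p\to0$. Hence, for a small closed ball $B_0$ centered at $z_0$, the compact set
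$$M:=\{z+y:\ z\in B_0,\ y\in Y(\nabla g(z))\}$$
lies in $V_1$. Let $x=z+y\in M$ and $p=\nabla g(z)$. For $\tilde x\in V_1$ and $\tilde y\in P(\tilde x)$,
$$u(\tilde x)\ge\varphi(y)+\langle p,\tilde y-y\rangle+g(z)+\langle p,\tilde x-\tilde y-z\rangle\ge u(x)+\langle p,\tilde x-x\rangle .$$
Thus $M\subset\operatorname{dom}\partial^Pu$.

To estimate the measure of $M$, take a dense sequence $(y_j)_{j\ge1}$ in $K_1$. Let $y^N(p)$ be the first of $y_1,\dots,y_N$ that minimizes $\varphi-\langle p,\cdot\rangle$ among these points. The map
$$\Theta_N(z):=z+y^N(\nabla g(z))$$
is a translation on each of finitely many Borel sets partitioning $B_0$.

This map is injective. Indeed, suppose that $z+y=\tilde z+\tilde y$, where $p=\nabla g(z)$, $y=y^N(p)$, and likewise for $\tilde p,\tilde y$. Minimality gives $\langle y-\tilde y,p-\tilde p\rangle\ge0$, so $\langle z-\tilde z,p-\tilde p\rangle\le0$. The two gradient inequalities for $g$ between $z$ and $\tilde z$ are then equalities, whence $p\in\partial g(\tilde z)=\{\tilde p\}$. It follows that $y=\tilde y$ and $z=\tilde z$.

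Consequently $\mathcal L^m(\Theta_N(B_0))=\mathcal L^m(B_0)$. Every cluster point of a sequence $x_N\in\Theta_N(B_0)$ belongs to $M$. So each open set containing $M$ contains $\Theta_N(B_0)$ for large $N$, and $\mathcal L^m(M)\ge\mathcal L^m(B_0)>0$. □

Approximation by finite sets is a known way to estimate measures along optimal rays; see Bianchini and Gloyer [3]. The next proof starts, as in the Alexandrov–Bakelman–Pucci method [4], by touching $u$ from below with paraboloids. Lemma 3.1 handles the case in which the contact map degenerates completely.

**Proposition 3.1** *Let $u$ be as in (3.1), and assume that $\nabla g$ is $\alpha$-Hölder on bounded sets, $0\le\alpha\le1$. Then*
$$\mathcal H^{1+(m-1)\alpha}(V\cap\operatorname{dom}\partial^Pu)>0$$
*for every nonempty open set $V\subset\mathbb R^m$.*

*Proof* After a translation, $B:=4\delta\mathbb B\subset V$ for some $\delta>0$. Let $\ell>0$ be a Lipschitz constant of $u$ on $B$, and put
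$$r:=4\ell/\delta,\qquad F:=u+\tfrac r2|\cdot|^2,\qquad\Phi(w):=\max_{x\in B}\big(\langle w,x\rangle-F(x)\big),\qquad W:=\{w:|w|<r\delta/2\}.$$
The function $\Phi$ is finite and convex. A maximizer $x$ for $w\in W$ minimizes $u+\frac r2|\cdot-w/r|^2$ on $B$. Hence $|x-w/r|\le2\ell/r$, so that $|x|<\delta$ and $w-rx\in\partial^Pu(x)$. If $\Phi$ is differentiable at $w$, then $x=\nabla\Phi(w)$.

By (3.2) and the regularity of $g$, there is $c$, independent of $w\in W$, such that
$$F(x+h)\le F(x)+\langle w,h\rangle+c|h|^{1+\alpha}\quad\text{whenever }x+h\in B .$$
If $\tilde x$ is a maximizer for $\tilde w\in W$, we also have
$$F(x+h)\ge F(\tilde x)+\langle\tilde w,x+h-\tilde x\rangle,\qquad F(\tilde x)\ge F(x)+\langle w,\tilde x-x\rangle .$$
Together these give $\langle\tilde w-w,x+h-\tilde x\rangle\le c|h|^{1+\alpha}$. Taking $h=\tilde x-x+|x-\tilde x|e$, with $e$ an arbitrary unit vector, we obtain
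$$|w-\tilde w|\le4c|x-\tilde x|^\alpha \tag{3.3}$$
when $x\neq\tilde x$. When $x=\tilde x$, we have $w=\tilde w$ by (3.2).

Suppose first that $\Phi$ has a second-order expansion with zero Hessian at some $w_0\in W$. With $x_0:=\nabla\Phi(w_0)$, for small $k\in\mathbb R^m$ we have
$$\Phi(w_0+k)\le\Phi(w_0)+\langle x_0,k\rangle+|k|^2/(4r).$$
Use $F(x)\ge\langle w_0+k,x\rangle-\Phi(w_0+k)$ with $k=2r(x-x_0)$. For $x$ near $x_0$, this gives
$$u(x)\ge u(x_0)+\langle w_0-rx_0,x-x_0\rangle+\tfrac r2|x-x_0|^2 .$$
Lemma 3.1 then yields positive Lebesgue measure, which implies the assertion.

Otherwise, Alexandrov's theorem provides a coordinate vector $e$, a number $\gamma>0$ and a compact set $E\subset W$ of positive measure on which $\Phi$ has a second-order expansion with $\langle D^2\Phi\,e,e\rangle\ge\gamma$. For a closed bounded set $S$, put
$$E_S:=\{w\in E:\nabla\Phi(w)\in S\}.$$
On a line parallel to $e$, the right derivative of $\Phi$ is nondecreasing. Its values on $E_S$ lie in an interval of length $\operatorname{diam}S$, and its derivative is at least $\gamma$ at almost every point of $E_S$ on that line. The line therefore meets $E_S$ in a set of length at most $\gamma^{-1}\operatorname{diam}S$.

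By (3.3), $\operatorname{diam}E_S\le4c(\operatorname{diam}S)^\alpha$. Fubini's theorem gives
$$\mathcal L^m(E_S)\le c'(\operatorname{diam}S)^{1+(m-1)\alpha},$$
with $c'$ independent of $S$. Summing over an arbitrary countable cover of $\nabla\Phi(E)$ by such sets shows that $\mathcal H^{1+(m-1)\alpha}(\nabla\Phi(E))>0$. Since $\nabla\Phi(E)\subset V\cap\operatorname{dom}\partial^Pu$, the proof is complete. □

The infimum in (1.1) need not be attained, but optimal directions always exist in $U_f$.

**Lemma 3.2** *Let $G$ be any body and $x_0\in U_f$. There are a neighborhood $O$ of $x_0$ and $\delta>0$ such that*
$$Z(x):=\{z\in\operatorname{bd}G:\ T_f(x-\tau z)=T_f(x)-\tau\ \text{ for all }\tau\in[0,\delta]\}$$
*is nonempty for every $x\in O$.*

*Proof* Choose $\eta,r>0$ with $f\ge T_f+\eta$ on $x_0+2r\mathbb B$. Let $|x-x_0|<r$, and let $(y_k)$ be a minimizing sequence in (1.1). By (2.1),
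$$f(y)+\rho_G(x-y)\ge T_f(x)+\eta\quad\text{for }y\in x_0+2r\mathbb B.$$
Hence, for large $k$, we have $\rho_G(x-y_k)\ge\delta:=r\min_{|v|=1}\rho_G(v)$. Put $z_k:=(x-y_k)/\rho_G(x-y_k)$. For $0\le\tau\le\delta$,
$$T_f(x-\tau z_k)\le f(y_k)+\rho_G(x-y_k)-\tau .$$
Any cluster point $z$ of $(z_k)$ satisfies $T_f(x-\tau z)\le T_f(x)-\tau$. The opposite inequality is (2.1). □

*Proof of Theorem 3.1* Write $T=T_f$. Choose $x_0\in V$ where $T$ is differentiable, and apply Lemma 3.2 there. We have $\langle\nabla T(x_0),z\rangle=1$ for $z\in Z(x_0)$, and $Z$ has closed graph. After a linear change of coordinates and a shrinking of $O$, we may therefore suppose that
$$O=O'\times I\subset V,\qquad z_n\ge\tfrac12\quad\text{for all }x\in O,\ z\in Z(x).$$
Here $O'$ is an open ball of $\mathbb R^{n-1}$ and $I$ is an open interval.

Fix $t\in I$. For $x'\in O'$ and a sufficiently large closed ball $K\subset\mathbb R^{n-1}$,
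$$T(x',t)=\min_{y'\in K}\big(T(y',t-\delta/2)+\rho_G(x'-y',\delta/2)\big)=:u(x').$$
Indeed, "$\le$" follows from (2.1). With $x=(x',t)$ and $z\in Z(x)$, equality is achieved at the point $x-\tau z$ with $\tau=\delta/(2z_n)$. Proposition 3.1 applies to $u$, with $m=n-1$ and $g=\rho_G(\cdot,\delta/2)$.

We claim that $x=(x',t)\in D_f$ whenever $x'\in O'\cap\operatorname{dom}\partial^Pu$. Take $z\in Z(x)$, and put $\xi:=\nabla\rho_G(z)$ and $F:=T-\langle\xi,\cdot\rangle$. By (3.2), the proximal subgradient of $u$ at $x'$ consists of the first $n-1$ coordinates of $\xi$. So, for some $r\ge 0$,
$$F(\bar w)\ge F(x)-r|\bar w-x|^2\quad\text{for $\bar w$ near $x$ with }\bar w_n=t .$$
Given any $w$ near $x$, define a point $\bar w$ with $\bar w_n=t$ as follows.

- If $w_n\le t$, take $\bar w=w+\tau z$ with $\tau\ge0$. Then $F(\bar w)\le F(w)$, by (2.1) and $\langle\xi,z\rangle=1$.
- If $w_n>t$, take $\bar w=w-\tau\tilde z$ with $\tilde z\in Z(w)$ and $0<\tau\le\delta$. Then $F(\bar w)\le F(w)$, because $\langle\xi,\tilde z\rangle\le1$.

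In both cases $\tau\le2|w-x|$. Thus $|\bar w-x|\le c|w-x|$ for a constant $c$, and $F(w)\ge F(x)-rc^2|w-x|^2$. This proves the claim.

It follows that $D_f\cap O\cap\{x_n=t\}$ has positive $\mathcal H^{1+(n-2)\alpha}$ measure for every $t\in I$. We conclude by (2.4). □

Moving a point along an admissible velocity to a fixed hypersurface is also the idea in the proof of [10, Theorem 5.1]. The planar case of Theorem 3.1 deserves a separate statement.

**Corollary 3.1** *If $G\subset\mathbb R^2$ is a body of class $C^1$ and $C$ is nonempty and closed, then $D_C$ has positive area in every nonempty open set disjoint from $C$.*

## 4 A Dynamics with Many Short Summands

In this section $n\ge3$ and $d:=n-2$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and
$$\omega(h)/h\to\infty,\qquad\omega(h)\log^2(1/h)\to0\qquad\text{as }h\downarrow0 .$$

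Given a modulus, we construct $G$ as the Minkowski sum of a fixed body and a zonoid (see [14] for these notions). The zonoid is made of many short, slightly thickened segments. Their directions are varied enough to make $G$ smooth. Yet the complement of our target will be curved along each of them, so that none can be tangent to the target at a nearest point.

Put
$$h_k:=2^{-k},\qquad\omega_k:=\omega(h_k),\qquad\varepsilon_k:=\sqrt{h_k\omega_k},\qquad\theta_k:=\sqrt{h_k/\omega_k},\qquad\delta_k:=k^2\varepsilon_k .$$
The sequence $(\theta_k)$ is nonincreasing by concavity, and
$$\theta_k\varepsilon_k=h_k,\qquad\theta_k\omega_k=\varepsilon_k,\qquad\varepsilon_{k+1}\le\varepsilon_k/\sqrt2 . \tag{4.1}$$
Fix $k_0$ so large that $462\,d\sum_{k\ge k_0}k^{-2}\le1$, and that $1000h_k\le\omega_k$ and $\delta_k\le1$ for $k\ge k_0$. For these $k$,
$$h_k\le\varepsilon_k\le\theta_k\le1,\qquad h_k^2\le\varepsilon_k/1000 . \tag{4.2}$$

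Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. In $\mathbb R^d\times\mathbb R\times\mathbb R$, define
$$\mathcal B_k:=\{(\pm\theta_ke_i,\,1,\,\kappa):\ 1\le i\le d,\ \kappa\in\delta_k\mathbb Z\cap[-10,10]\}.$$
For $b\in\mathcal B_k$, let $\nu_b$ be the uniform probability measure on the ball $B_b:=b+h_k^2\mathbb B$. Set
$$\mu:=\sum_{k\ge k_0}\sum_{b\in\mathcal B_k}\varepsilon_k\nu_b .$$
The set $\mathcal B_k$ has at most $42d/\delta_k$ elements, and $|a|\le11$ on each $B_b$. Hence $\int|a|\,d\mu(a)\le1$. Consider the norms
$$\sigma_0(\xi):=\int_3^4\max\{|\xi|,\ell|\xi_n|\}\,d\ell,\qquad\sigma(\xi):=\sigma_0(\xi)+\int|\langle a,\xi\rangle|\,d\mu(a).$$
Note that
$$\sigma_0(\xi)=\tfrac72|\xi_n|\ \text{ if }|\xi|\le3|\xi_n|,\qquad\sigma_0(\xi)=|\xi|\ \text{ if }|\xi|\ge4|\xi_n|. \tag{4.3}$$

Let $G$ be the body with support function $\sigma$. Then $G=-G$ and $\mathbb B\subset G\subset5\mathbb B$. At any $\xi\ne0$, the integrands are differentiable in $\xi$ for almost every $\ell$ and for $\mu$-almost every $a$. Thus $\sigma$ is differentiable off the origin, so $G$ is strictly convex. The unique point of $G$ with outer normal $\xi$ is
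$$z(\xi):=\nabla\sigma(\xi)=\nabla\sigma_0(\xi)+\int\operatorname{sgn}\langle a,\xi\rangle\,a\,d\mu(a). \tag{4.4}$$

**Lemma 4.1** *The body $G$ is of class $C^1$, and the modulus of continuity of $\nabla\rho_G$ on $\operatorname{bd}G$ is $O(\omega(h)\log^2(1/h))$ as $h\downarrow0$.*

*Proof* We first show that, for unit vectors $\xi,\tilde\xi$ and $k\ge k_0$,
$$4\sqrt d\,k^2\omega_k\le|\xi-\tilde\xi|\le\tfrac1{30}\quad\Longrightarrow\quad|z(\xi)-z(\tilde\xi)|\ge\frac{h_k}{2\sqrt d}. \tag{4.5}$$

If $|\xi_n|<1/5$, then $\sigma_0=|\cdot|$ near both vectors, by (4.3). Since $\sigma-\sigma_0$ is convex, we get $\langle z(\xi)-z(\tilde\xi),\xi-\tilde\xi\rangle\ge|\xi-\tilde\xi|^2$, and (4.5) follows.

Otherwise, we may assume by symmetry that $\xi_n,\tilde\xi_n\le-1/6$. Rescale the two vectors by positive factors so that $\xi=(p,q,-1)$ and $\tilde\xi=(\tilde p,\tilde q,-1)$. The points $z(\xi),z(\tilde\xi)$ do not change, the distance $\Delta:=|\xi-\tilde\xi|$ does not decrease, and $|\xi|,|\tilde\xi|\le6$.

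For a suitable index $i$ and a suitable sign, the numbers $\pm\theta_kp_i+q$ and $\pm\theta_k\tilde p_i+\tilde q$ are the endpoints of an interval in $[-10,10]$ of length
$$L=\theta_k|p_i-\tilde p_i|+|q-\tilde q|\ge\theta_k\Delta/\sqrt d\ge4\delta_k .$$
The middle half of this interval contains at least $L/(4\delta_k)$ points $\kappa\in\delta_k\mathbb Z$. For each of them, let $b=(\pm\theta_ke_i,1,\kappa)$. If $a\in B_b$, then $\langle a,\xi\rangle$ and $\langle a,\tilde\xi\rangle$ have opposite signs and absolute values at least $L/4-6h_k^2\ge L/8$. All contributions of (4.4) to the following scalar product are nonnegative, so
$$\langle z(\xi)-z(\tilde\xi),\xi-\tilde\xi\rangle\ge\frac L{4\delta_k}\cdot\varepsilon_k\cdot2\cdot\frac L4=\frac{L^2}{8k^2}\ge\frac{\theta_k^2\Delta^2}{8dk^2}.$$
Divide by $\Delta$, and use $\Delta\ge4\sqrt d\,k^2\omega_k$ and $\theta_k^2\omega_k=h_k$. This proves (4.5).

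Since $k^2\omega_k\to0$, distinct unit normals at distance at most $1/30$ belong to distinct boundary points. Normal cones are convex, so each point of $\operatorname{bd}G$ has only one unit normal. Hence $G$ is of class $C^1$, and its unit normal is uniformly continuous.

Take two boundary points at a small distance $h>0$, and apply (4.5) with the largest $k$ such that $h<h_k/(2\sqrt d)$. Their unit normals differ by less than $4\sqrt d\,k^2\omega_k=O(\omega(h)\log^2(1/h))$. Finally, $\nabla\rho_G(z(\xi))=\xi/\sigma(\xi)$ is a Lipschitz function of the unit vector $\xi$. □

We turn to the target. Let $\chi\in C^1(\mathbb R)$ be any function such that
$$|\chi|\le1,\qquad|\chi'|\le1,\qquad|\chi'(s)-\chi'(t)|\le\omega(|s-t|)\quad\text{for all }s,t. \tag{4.6}$$
Write $x=(\hat x,x_n)$, and put
$$v(\hat x):=1-|\hat x|^2+\frac1{400d}\sum_{i=1}^d\chi(x_i),\qquad C_+:=\{x:x_n\ge v(\hat x)\},\qquad C_0:=C_+\cup(-C_+).$$
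Observe that $\chi$ does not act on the variable $x_{n-1}$.

The complement $\Omega$ of $C_0$ is an open lens with $\frac12\mathbb B\subset\Omega\subset\frac32\mathbb B$. Hence
$$T_{C_0}(0)\ge\tfrac1{10},\qquad T_{C_0}\le2 .$$
On $\operatorname{cl}\Omega$ we have $|\hat x|^2\le1+\frac1{400}$. Moreover, $|(\nabla v(\hat x),-1)|<3$ whenever $|\hat x|\le1.01$.

Call $(x,y)$ a *deep pair* if $T_{C_0}(x)\ge1/20$ and $y\in\Pi_{C_0}(x)\cap C_+$. The next lemma shows that the normals occurring at deep pairs avoid a gap of width comparable to $\varepsilon_k$ around each hyperplane $b^\perp$, $b\in\mathcal B_k$.

**Lemma 4.2** *Let $(x,y)$ be a deep pair, $t:=T_{C_0}(x)$ and $\xi:=(\nabla v(\hat y),-1)$. Then $y\in\operatorname{cl}\Omega$, $y_n=v(\hat y)$ and $x=y+tz(\xi)$. Furthermore,*
$$|\langle a,\xi\rangle|\ge\varepsilon_k/40\quad\text{for all }k\ge k_0,\ b\in\mathcal B_k,\ a\in B_b .$$

*Proof* The convex set $x-tG$ contains $y$ and lies in $\operatorname{cl}\Omega$. The function $F(w):=v(\hat w)-w_n$ is nonnegative on this set and vanishes at $y$, where its gradient is $\xi$. So $(x-y)/t$ maximizes $\langle\xi,\cdot\rangle$ on $G$. This gives the first assertions.

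Fix $b=(\pm\theta_ke_i,1,\kappa)\in\mathcal B_k$. Put $\beta:=\int\operatorname{sgn}\langle a,\xi\rangle\,d\nu_b(a)$, and choose $s\in\{-1,1\}$ with $s\beta\ge0$. In (4.4), replace $\operatorname{sgn}\langle a,\xi\rangle$ by $-s$ in the single term coming from $\varepsilon_k\nu_b$. The resulting vector $z'$ satisfies $\langle z',\cdot\rangle\le\sigma$, so $z'\in G$. Also
$$z(\xi)-z'=\varepsilon_k\big((\beta+s)b+e\big)\quad\text{with }|e|\le h_k^2 .$$
Put $\tau:=t\varepsilon_k(\beta+s)$. Since $1\le|\beta+s|\le2$,
$$\varepsilon_k/20\le|\tau|\le4\varepsilon_k .$$
The point $y+\tau b$ lies within $|\tau|h_k^2$ of $x-tz'\in\operatorname{cl}\Omega$. Hence
$$F(y+\tau b)\ge-3|\tau|h_k^2 .$$

On the other hand, (4.1) and concavity give $\theta_k\omega(|\tau|\theta_k)\le\theta_k\omega(4h_k)\le4\varepsilon_k$. By (4.6),
$$F(y+\tau b)\le\tau\langle b,\xi\rangle-\tau^2+\frac{|\tau|\theta_k\,\omega(|\tau|\theta_k)}{400d}\le\tau\langle b,\xi\rangle-\tau^2+\frac{|\tau|\varepsilon_k}{100}.$$
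Comparing the two estimates, we find
$$|\langle b,\xi\rangle|\ge|\tau|-\varepsilon_k/100-3h_k^2\ge\varepsilon_k/25-3h_k^2 .$$
For $a\in B_b$ it follows that $|\langle a,\xi\rangle|\ge\varepsilon_k/25-6h_k^2\ge\varepsilon_k/40$, by (4.2). □

The normal $\xi$ may vary with $y$ as roughly as $\chi'$ does. Because of the gaps, the velocity $z(\xi)$ varies much less. This yields the main estimate.

**Proposition 4.1** *Let $j\ge k_0$, and let $Q\subset\mathbb R^d$ be a product of intervals of length $h_j$. The set of all $x$ belonging to a deep pair $(x,y)$ with $(y_1,\dots,y_d)\in Q$ can be covered by $O(h_j^{-2})$ balls of radius $h_j$. The implied constant depends only on $n$.*

*Proof* Divide $[-2,2]$ into $O(1/\varepsilon_j)$ intervals of length at most $\varepsilon_j/400$, and fix one of them, say $J$. Consider two deep pairs $(x,y)$ and $(\tilde x,\tilde y)$ such that the first $n-1$ coordinates of $y$ and of $\tilde y$ lie in $Q\times J$. Let $\xi=(p,q,-1)$ and $\tilde\xi=(\tilde p,\tilde q,-1)$ be the corresponding normals. Then
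$$|p_i-\tilde p_i|\le2h_j+\omega_j/400\le\omega_j/200,\qquad|q-\tilde q|\le\varepsilon_j/200 .$$
For $b\in\mathcal B_k$ and $a\in B_b$, relations (4.1) and (4.2) and the monotonicity of $(\theta_k)$, $(\omega_k)$ and $(\varepsilon_k)$ give
$$|\langle a,\xi-\tilde\xi\rangle|\le\frac{\theta_k\omega_j+\varepsilon_j}{200}+6h_k^2<\frac{\varepsilon_{\min\{j,k\}}}{40}. \tag{4.7}$$

Say that $a\in B_b$ *separates* if $\langle a,\xi\rangle$ and $\langle a,\tilde\xi\rangle$ have different signs. By Lemma 4.2 and (4.7), this is impossible when $k\le j$. When $k>j$ and $b=(\pm\theta_ke_i,1,\kappa)$, it forces
$$|\pm\theta_kp_i+q-\kappa|=|\langle b,\xi\rangle|\le\varepsilon_j . \tag{4.8}$$
At most $2d(2\varepsilon_j/\delta_k+1)$ elements of $\mathcal B_k$ satisfy (4.8). The total mass of the corresponding measures $\varepsilon_k\nu_b$ is therefore at most
$$2d\sum_{k>j}\big(2\varepsilon_jk^{-2}+\varepsilon_k\big)=O(\varepsilon_j).$$
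By (4.2) and (4.8), every point of the corresponding balls equals $b^*+O(\theta_j)$, where $b^*:=(0,1,q)$.

By (4.3), $\nabla\sigma_0(\xi)=\nabla\sigma_0(\tilde\xi)$. Only separating vectors contribute to $z(\tilde\xi)-z(\xi)$ in (4.4). Since $\theta_j\varepsilon_j=h_j$, we obtain
$$z(\tilde\xi)-z(\xi)=\lambda b^*+O(h_j)\quad\text{for some real }\lambda=O(\varepsilon_j).$$
The points $y,\tilde y$ lie on the graph of $v$, and $\varepsilon_j^2\le h_j$. Hence also
$$\tilde y-y=(\tilde y_{n-1}-y_{n-1})b^*+O(h_j).$$

Keep $(x,y)$ fixed. By Lemma 4.2, every $\tilde x$ as above lies within $O(h_j)$ of a parallelogram
$$\{y+sz(\xi)+\lambda b^*:\ 0\le s\le2,\ |\lambda|\le c\,\varepsilon_j\},$$
where $c$ depends only on $n$. As $\varepsilon_j\ge h_j$, this neighborhood is covered by $O(\varepsilon_jh_j^{-2})$ balls of radius $h_j$. Summing over the intervals $J$ finishes the proof. □

## 5 Sharpness of the Lower Bound

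It remains to choose $\chi$ with few proximal subgradients. The following lemma is a quantitative version of a known phenomenon for $C^1$ functions; compare [5].

**Lemma 5.1** *For every modulus $\omega$ there are a function $\chi$ satisfying (4.6), numbers $r_k\in\{h_j:j\ge k_0\}$ tending to zero, and sets $A_1\subset A_2\subset\cdots$ with the following properties.*

(a) *The union of the $A_k$ contains $[-2,2]\cap\operatorname{dom}\partial^P\chi$.*

(b) *Each $A_k$ is covered by $O\big(\sqrt{\log(1/r_k)}/\omega(r_k)\big)$ intervals of length $r_k$, with an absolute implied constant.*

*Proof* Put $r_0:=1$. Inductively, set $N_k:=k+2+\sum_{1\le l<k}a_l/r_l$, and choose $r_k\in\{h_j:j\ge k_0\}$ so small that
$$r_k\le1/k,\qquad\omega(r_k)\le r_{k-1},\qquad2^kN_k\le\min\big\{\omega(r_k)/r_k,\ \sqrt{\log(1/r_k)}\big\}.$$
Then put $a_k:=2^{-k}\omega(r_k)$. The sequence $(r_k)$ decreases, and $\sum_{l>k}a_l\le r_k$.

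Let $\phi_k$ be a continuous periodic function that rises linearly from $-a_k/2$ to $a_k/2$ on an interval of length $r_k$, and then falls back with slope $-N_k$. It has mean zero, and its period lies in $[a_k/N_k,1]$. Since $N_k\le a_k/r_k$ and $\omega$ is concave and nondecreasing,
$$|\phi_k(s)-\phi_k(t)|\le a_k\min\{1,|s-t|/r_k\}\le2^{-k}\omega(|s-t|).$$
Thus $\chi(t):=\int_0^t\sum_k\phi_k$ satisfies (4.6).

Define
$$A_k:=\{t\in[-2,2]:\ \chi(t+h)+\chi(t-h)-2\chi(t)\ge-kh^2\ \text{ for }0\le h\le1/k\}.$$
These sets increase, and (a) holds. If $\phi_k$ is falling throughout $[t-r_k,t+r_k]$, then
$$\chi(t+r_k)+\chi(t-r_k)-2\chi(t)=\int_0^{r_k}\big(\chi'(t+s)-\chi'(t-s)\big)\,ds\le\int_0^{r_k}\big(r_k-2(k+2)s\big)\,ds=-(k+1)r_k^2 ,$$
and so $t\notin A_k$. Hence $A_k$ lies within distance $r_k$ of the rising intervals of $\phi_k$. Only $O(N_k/a_k)$ of these intervals are involved, which proves (b). □

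**Theorem 5.1** *Let $n\ge3$.*

(a) *For every $\alpha\in[0,1)$ there are a strictly convex body $G=-G$ of class $C^{1,\alpha}$ and a closed set $C$ with nonempty bounded complement such that*
$$\dim(D_C\cap V)=2+(n-2)\alpha$$
*for every nonempty open set $V\subset\mathbb R^n\setminus C$.*

(b) *There are a strictly convex body $G=-G$ of class $C^1$ and a closed set $C$ with nonempty bounded complement such that $\mathcal L^n(D_C)=0$ and $\nabla\rho_G$ has modulus of continuity $O(h\log^3(1/h))$ on $\operatorname{bd}G$. In particular, this $G$ is of class $C^{1,\alpha}$ for all $\alpha<1$.*

*Proof* Fix a modulus $\omega$. Take $G$ and $C_0$ from Section 4, with $\chi$ given by Lemma 5.1, and put
$$C:=\{T_{C_0}\le1/20\}.$$
The complement of $C$ is bounded and contains the origin. On this complement, $T_C=T_{C_0}-1/20$ by (2.3). Let
$$X:=\{x\notin C:\ N^P(C_0;y)\ne\{0\}\ \text{ for some }y\in\Pi_{C_0}(x)\}.$$
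Since $0\notin\partial\rho_G(x-y)$ for $x\ne y$, inclusion (2.2) gives $D_C\subset X$. We estimate the size of $X$.

Let $x\in X$, with $y$ as in the definition. Both $G$ and $C_0$ are symmetric. After replacing $(x,y)$ by $(-x,-y)$ if necessary, we may assume that $(x,y)$ is a deep pair. Then $C_+$ has a nonzero proximal normal at $y$. As $v$ is $C^1$, this normal is a positive multiple of $(\nabla v(\hat y),-1)$.

Testing the proximal normal inequality on the graph of $v$ shows that $\nabla v(\hat y)\in\partial^Pv(\hat y)$. Varying one coordinate at a time, we get $y_i\in\operatorname{dom}\partial^P\chi$ for $1\le i\le d$. Consequently
$$X\subset\bigcup_{l\ge1}\big(X_l\cup(-X_l)\big),$$
where $X_l$ is the set of all $x$ belonging to a deep pair $(x,y)$ with $y_1,\dots,y_d\in A_l$. By Lemma 5.1 and Proposition 4.1, for every $k\ge l$ the set $X_l$ is covered by
$$O\Big(r_k^{-2}\,\omega(r_k)^{-d}\,\log^{d/2}(1/r_k)\Big) \tag{5.1}$$
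balls of radius $r_k$.

(a) Take $\omega(h)=h^\alpha\log^{-3}(1/h)$ on a sufficiently small interval $(0,h_*]$, and extend it by a constant. This is a modulus, and $G$ is of class $C^{1,\alpha}$ by Lemma 4.1. The quantity (5.1) is
$$O\big(r_k^{-2-d\alpha}\log^{7d/2}(1/r_k)\big).$$
Letting $k\to\infty$ gives $\mathcal H^s(X_l)=0$ for every $s>2+d\alpha$. So $\dim X\le2+(n-2)\alpha$. The opposite bound for $D_C\cap V$ is Theorem 3.1.

(b) Take $\omega(h)=h\log(1/h)$ near zero, extended in the same way. Lemma 4.1 gives the stated regularity. The quantity (5.1) is
$$O\big(r_k^{-n}\log^{-d/2}(1/r_k)\big).$$
Hence each $X_l$ is Lebesgue null, and so is $X$. □

In these examples the upper estimate (2.2) is also empty outside the same small set.

**Corollary 5.1** *For $G$ and $C$ as constructed in Theorem 5.1, there is a set $X$, of dimension $2+(n-2)\alpha$ in case* (a) *and Lebesgue null in case* (b)*, such that the following hold at every $x\notin C\cup X$.*

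(a) *Both sides of (1.2) are empty, and $T_C$ has no second-order Taylor expansion at $x$.*

(b) *$N^P(C;y)\cap\partial\rho_G(x-y)=\emptyset$ for all $y\in\Pi_C(x)$.*

*Proof* Take $X$ from the preceding proof. Assertion (a) follows from $D_C\subset X$, since a second-order expansion provides a proximal subgradient.

For (b), suppose that $\xi$ belongs to the intersection. Then $\sigma_G(\xi)=1$. Also $y\in\operatorname{bd}C$, so $T_{C_0}(y)=1/20$. Formula (1.2), applied to $C_0$ at $y$, gives $\xi\in\partial^PT_{C_0}(y)$. By (2.2), $\xi\in N^P(C_0;y_0)$ for any $y_0\in\Pi_{C_0}(y)$. Moreover,
$$\rho_G(x-y_0)\le T_C(x)+1/20=T_{C_0}(x),$$
so $y_0\in\Pi_{C_0}(x)$. Thus $x\in X$, a contradiction. □

The smoothness of $G$ is essential in Theorem 3.1. Without it, the guaranteed dimension is one.

**Proposition 5.1** *Let $n\ge2$. For any body $G$, the set $D_f$ contains a nondegenerate segment in every nonempty open subset of $U_f$. If $G$ is the unit ball of the $\ell_1$-norm, there is a nonempty closed set $C\ne\mathbb R^n$ such that $D_C$ is contained in countably many lines.*

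*Proof* By density, the open set contains a point $x\in D_f$. Take $z\in Z(x)$ from Lemma 3.2, and let $0\le\tau\le\delta$. By (2.1), $T_f(w-\tau z)\ge T_f(w)-\tau$ for all $w$, with equality at $w=x$. So $\partial^PT_f(x)\subset\partial^PT_f(x-\tau z)$, which proves the first assertion.

Benoist [2] constructed a Lipschitz function $\chi$ on $\mathbb R$ for which $\operatorname{dom}\partial^P\chi$ is countable. Scale it to be $1$-Lipschitz, and put
$$C:=\Big\{x:\ x_n+\sum_{i<n}\chi(x_i)\le0\Big\}.$$
Outside $C$ we have $T_C(x)=x_n+\sum_{i<n}\chi(x_i)$. Hence $D_C\subset(\operatorname{dom}\partial^P\chi)^{n-1}\times\mathbb R$. □

We do not claim that the exponent $3$ in Theorem 5.1(b) is optimal. Nor do we know whether, in Theorem 5.1(a), the set $D_C$ can have $\sigma$-finite $\mathcal H^{2+(n-2)\alpha}$ measure.
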